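# $K$ Rounds of Self-Play Are Worth Best-of-$m^K$: The Exact Capability Ceiling of Adversarial Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play finetuning alternates between sampling from a language model and updating it against a fixed set of demonstrations. Li et al. (2026) cast this loop as an adversarial imitation game and bounded its duality gap by $O(1/\sqrt K)$ after $K$ rounds. We determine what $K$ rounds can achieve.

We give an algorithm that draws $m$ responses per prompt in each round. It matches an arbitrary expert on every reward in a finite class $\mathcal R$, up to the expert mass that fits in a region of base-model probability $m^{-K}$. It reuses the same demonstrations in every round, yet its statistical error has the optimal order $\sqrt{\log|\mathcal R|/n}$, independent of $K$. A matching lower bound holds for every algorithm that samples from KL-regularized updates of the base model, with any rewards and step sizes. For a large generation budget $Q$, the two bounds give the minimax error with its leading constant. For example, it is $(1+o(1))D/(K\log Q)$ when the expert is within KL divergence $D$ of the base model. Finally, we give instances where two rounds of our algorithm suffice, while matching mean rewards takes $\Omega(1/\epsilon)$ rounds. On base models of the same form, self-play with general preferences takes $\Omega(1/\sqrt\epsilon)$ rounds.

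## 1 Introduction

Self-play finetuning improves a language model by contrasting demonstrations with the model's own responses (Chen et al., 2024). Each round requires a new model and a new batch of generations, and the rounds must be run in sequence. Their number is therefore a basic cost of the method.

Li et al. (2026) interpret self-play as adversarial imitation learning (AIL), a game between a policy and a reward. Assuming realizability and exact expectations, they show that $O(\epsilon^{-2})$ rounds give duality gap $\epsilon$. They suggest that optimism improves this to $O(\epsilon^{-1})$. They also argue that imitation puts a ceiling on capability, and their experiments level off after about three rounds. These results do not say how the attainable performance depends on the base model, the number of rounds and the amount of generated data. We ask:

<p align="center"><i>How far from its base model can a language model be taught to go in K rounds of self-play?</i></p>

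The answer is that batch sizes multiply across rounds. With $m$ responses per prompt per round, self-play reaches the part of the expert that $m^K$ base-model samples would cover. In the worst case, no reward or regularizer improves the exponent $K$. We prove three results.

- **An algorithm (Theorem 4.1).** If $\pi^\star\le C\pi^{\rm ref}$, then $\lceil\log(2C/\epsilon)/\log m\rceil$ rounds and $O(\log|\mathcal R|/\epsilon^2)$ demonstrations give gap $\epsilon$. The general bound makes no assumption on the expert.
- **The exact ceiling (Theorems 4.4 and 4.5).** For large budgets, the minimax error is the tail of the expert's likelihood ratio at $Q^K$.
- **Two separations (Theorem 5.1).** Learners that see only the expert's mean rewards, or only a general preference, need polynomially many rounds in $1/\epsilon$ even under polynomial coverage.

| Method | Expert information | Rounds for error $\epsilon$ |
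|---|---|---|
| Syed and Schapire (2007); Joshi et al. (2025) | $O(\log N/\epsilon^2)$ demonstrations | $O(\log N/\epsilon^2)$ exact best responses |
| Li et al. (2026) | exact expectations | $O(\epsilon^{-2})$ |
| **Algorithm 1** | $O(\log N/\epsilon^2)$ demonstrations | $\lceil\log(2C/\epsilon)/\log m\rceil$ |
| **Any learner** | any number of demonstrations | $\Omega(\log C/\log Q)$ |
| **Mean matching** | exact mean rewards | $\Omega(1/\epsilon)$, with $C=\mathrm{poly}(Q,1/\epsilon)$ |

*Table 1: **Overview of the Bounds.** Here $N=|\mathcal R|$, $C$ bounds the density ratio, and $Q$ is the total number of generated responses. The first row needs no bound on $C$.*

## 2 Related Works

**Imitation Learning.** Matching an expert on a reward class is the goal of apprenticeship learning and AIL (Abbeel and Ng, 2004; Ho and Ermon, 2016). Syed and Schapire (2007) run multiplicative weights over rewards against best responses. Joshi et al. (2025) give a one-pass version for contextual bandits, with rate $\sqrt{\Delta\log N/n}+\log N/n$ for a $\Delta$-suboptimal expert. This is the closest statistical result. We keep their weights over rewards and recover their rate, while replacing $n$ sequential best responses by $K$ batches of samples. Chakraborty and Ma (2026) study learners that return several responses; ours returns one.

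**Coverage and Iterated Finetuning.** Coverage governs best-of-$m$ sampling and exploration from a base model (Huang et al., 2025; Foster et al., 2025; Zhang et al., 2026). We use the coverage profile of Chen et al. (2025). Refreshing the sampling or reference policy can improve coverage when rewards or preference labels are available (Kim et al., 2026; Shu et al., 2026; Huang et al., 2026). In particular, Kim et al. prove geometric convergence of on-policy DPO for realizable linear softmax policies. Iterated best-of-$m$ distillation with a given reward model is also established practice (Dong et al., 2023; Sessa et al., 2024). In our problem no generated response is labeled, and the guarantee must hold for the whole reward class.

**Self-Play with Preferences.** Li et al. (2026) place SPPO (Wu et al., 2024) and related methods in the AIL framework. Nan et al. (2026) show that rarely sampled responses can obstruct iterative Nash optimization. Our lower bound holds even when the preference is known and the learner can tilt its samples arbitrarily.

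**Techniques.** Our weight update is Prod (Cesa-Bianchi et al., 2007). Restricting to points that beat a random sample underlies Clarkson's (1995) algorithm and nested sampling (Skilling, 2006). It also gives pass–space tradeoffs for low-dimensional linear programming (Assadi et al., 2019). The alternative between being matched and being separated recalls the dense model theorem (Reingold et al., 2008). Lemma A.2 is in the spirit of statistically equivalent blocks (Tukey, 1947). The lower bounds reveal one hidden layer per round, as in parallel optimization (Nemirovski, 1994) and pointer chasing (Nisan and Wigderson, 1993).

## 3 Preliminaries

Prompts $x\sim\rho$ and responses $y$ lie in finite sets $\mathcal X$ and $\mathcal Y$. The base model $\pi^{\rm ref}$ and the expert $\pi^\star$ are arbitrary policies. We write $\mathbb E_\pi$ for the expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$. Demonstrations are independent draws from $\rho\times\pi^\star$. Logarithms are natural.

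**Adversarial Imitation Learning.** Let $\mathcal R$ be a known class of $N$ rewards with values in $[0,1]$. Define
$$J(\pi,r)=\mathbb E_{\pi^\star}r-\mathbb E_\pi r,\qquad \mathrm{Gap}(\pi)=\max_{r\in\mathcal R}J(\pi,r),\qquad \Delta_r=1-\mathbb E_{\pi^\star}r .$$
The duality gap of Li et al. is $\mathrm{Gap}(\pi)-\min_{\pi'}J(\pi',\bar r)$. It is at least $\mathrm{Gap}(\pi)$, with equality for constant $\bar r$. Our bounds therefore transfer to it once a constant is added to $\mathcal R$.

**Self-Play Finetuning.** The KL-regularized update $\arg\max_\pi\{\mathbb E_\pi r^k-\beta D_{\rm KL}(\pi\|\pi^k)\}$ is proportional to $\pi^ke^{r^k/\beta}$. Every iterate is thus an exponential tilt of the base model. We allow all such tilts.

**Definition 3.1.** A *$(K,Q)$-learner* receives the demonstrations and an independent test prompt $x\sim\rho$. In each of $K$ rounds it submits a batch of queries $(x',g)$, where $x'\in\mathcal X$ and $g:\mathcal Y\to\mathbb R$ is arbitrary. The batch may depend on its inputs, its random coins and the answers from earlier rounds.

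Each query returns an independent sample from the distribution proportional to $\pi^{\rm ref}(\cdot|x')e^{g}$. The learner has no other access to $\pi^{\rm ref}$ and makes at most $Q$ queries in total. It outputs one of the responses $\hat y$ generated for $x$. Its error is
$$\mathrm{Err}=\max_{r\in\mathcal R}\big\{\mathbb E_{\pi^\star}r-\mathbb E\,r(x,\hat y)\big\}.$$

This covers the general algorithm of Li et al. with sampled expectations, for every link function and regularizer. A learner that first trains a policy $\hat\pi$ has $\mathrm{Err}\le\mathbb E\,\mathrm{Gap}(\hat\pi)$. We bound $\mathrm{Gap}$ from above and $\mathrm{Err}$ from below.

**Coverage.** The coverage profile and the *hidden mass* are
$$\mathrm{Cov}(c)=\mathbb P_{\pi^\star}\big[\pi^\star(y|x)>c\,\pi^{\rm ref}(y|x)\big],$$
$$H(M)=\max\big\{\mathbb E_{\pi^\star}a:\ a:\mathcal X\times\mathcal Y\to[0,1],\ \mathbb E_{\pi^{\rm ref}}a\le 1/M\big\}.$$
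Let $D$ and $\chi^2$ be the prompt averages of $D_{\rm KL}(\pi^\star\|\pi^{\rm ref})$ and $\chi^2(\pi^\star\|\pi^{\rm ref})$. For all $c,\lambda>0$,
$$H(M)\le \mathrm{Cov}(c)+\frac cM,\qquad H(M)\le\sqrt{\frac{1+\chi^2}{M}},\qquad H(M)\le\frac{D+e^\lambda/M}{\lambda}.\tag{1}$$
The first bound splits at likelihood ratio $c$, and the second is Cauchy–Schwarz. The third follows from the variational inequality $\lambda\mathbb E_{\pi^\star}a\le D+\log\mathbb E_{\pi^{\rm ref}}e^{\lambda a}$ and the bound $e^{\lambda a}\le1+e^\lambda a$.

## 4 A Coverage View of Self-Play

### 4.1 Self-Play with Retirement

We compare each demonstration with the best of $m$ model responses under a learned score. If the model does at least as well, we retire the demonstration and update the score. Otherwise the demonstration lies in a region of small model probability. We keep it for the next round and move the model toward that region.

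**Rollouts.** Fix a table of scores $f_{k,s}\in\mathrm{conv}(\mathcal R)$, indexed by rounds $k\in[K]$ and slots $s\in[T]$. A *rollout* at $x$ starts from $\pi^1=\pi^{\rm ref}(\cdot|x)$. In round $k$ it draws a uniform slot $s_k$ and $m$ independent responses from $\pi^k$. The *winner* $z_k$ is the first of these responses that maximizes $f_{k,s_k}(x,\cdot)$. The rollout then takes a KL-regularized step with $\beta=1/(2\log m)$ and a binary reward:
$$b_k(y)=\mathbf 1\{f_{k,s_k}(x,y)>f_{k,s_k}(x,z_k)\},\qquad \pi^{k+1}(y)\propto\pi^k(y)\,e^{b_k(y)/\beta}.\tag{2}$$

**A Distillation Alternative.** In (2), each rollout has its own policy. One can instead keep a single model per round:
$$\pi^{k+1}(\cdot|x)=\text{the law of }z_k\text{ when the responses are drawn from }\pi^k(\cdot|x).\tag{3}$$
This is best-of-$m$ distillation under a random score. Our upper bound holds for both updates.

> **Algorithm 1: Self-Play with Retirement**
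>
> **Input:** demonstrations $(x_i,y_i)_{i\le 2n}$, and parameters $K,m,\eta,\delta$. Set $T=\lceil2Kn^2/\delta\rceil$.
>
> 1. Start independent rollouts at $x_1,\dots,x_{2n}$. Mark the first $n$ demonstrations as active. Set $w(r)=1$ for all $r\in\mathcal R$.
> 2. For $k=1,\dots,K$:
>    - Draw the slots and responses of round $k$ in all rollouts.
>    - For $s=1,\dots,T$, set $f_{k,s}=\sum_rw(r)r/\sum_rw(r)$. Then consider each active $i$ with slot $s$, and let $z_k$ be its winner. If $f_{k,s}(x_i,y_i)\le f_{k,s}(x_i,z_k)$, retire $i$ and multiply each $w(r)$ by $1+\eta\,(r(x_i,y_i)-r(x_i,z_k))$.
>    - Update the policies by (2) or (3).
> 3. Reset $w(r)=1$. For $t=n+1,\dots,2n$, set $g_t=\sum_rw(r)r/\sum_rw(r)$. Let $\tilde y_t$ maximize $g_t(x_t,\cdot)$ among the $K$ winners of rollout $t$. Multiply each $w(r)$ by $1+\eta u_t(r)$, where
> $$u_t(r)=r(x_t,y_t)-r(x_t,\tilde y_t)-8\eta\,(1-r(x_t,y_t)).$$
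>
> **Output:** the policy $\hat\pi$ that runs a fresh rollout at $x$, draws $t$ uniformly from $\{n+1,\dots,2n\}$, and returns the winner maximizing $g_t(x,\cdot)$. Here and in step 3, ties go to the earliest winner.

The slots only put the demonstrations in a random order, and empty slots can be skipped. The test rollout can run alongside the training rollouts. With update (2), the algorithm is therefore a $(K,Q)$-learner with $Q=(2n+1)Km$.

### 4.2 A Finite-Sample Analysis

**Theorem 4.1.** *Let $K\ge1$, $m\ge2$, $\eta\in(0,1/8]$ and $\delta\in(0,1)$, and put $\iota=\log(4N/\delta)$. For every $\rho$, $\pi^{\rm ref}$ and $\pi^\star$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$J(\hat\pi,r)\le(1+3\eta)\,H(m^K)+24\eta\Delta_r+\frac{8\iota}{\eta n}\qquad\text{for all }r\in\mathcal R.$$
*In particular, $\eta=\min\{1/8,\sqrt{\iota/n}\}$ gives*
$$\mathrm{Gap}(\hat\pi)\le H(m^K)+35\sqrt{\iota/n}.\tag{4}$$

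**Remark 4.2.** By (1), the first term of (4) is at most $C/m^K$ if $\pi^\star\le C\pi^{\rm ref}$. It is also at most $\sqrt{1+\chi^2}\,m^{-K/2}$ and at most $(D+1)/(K\log m)$. The algorithm needs none of these quantities. Two responses per prompt already give geometric decay when $\chi^2$ is finite.

**Remark 4.3.** Reusing the demonstrations costs no factor of $K$. The second term of (4) has the optimal order even for one prompt and $C=2$. Indeed, if $\mathcal R$ consists of all indicators on $d$ points, then $\mathrm{Gap}$ is the total variation distance, whose classical minimax rate near the uniform distribution is $\sqrt{d/n}$.

Replacing $r$ by $r+1-\max_yr(x,y)$ leaves $J$ unchanged and makes $\Delta_r$ the expert's suboptimality. Tuning $\eta$ then gives the statistical rate of Joshi et al. (2025), including $\iota/n$ for an optimal expert.

### 4.3 The Exact Ceiling

A best-of-$m$ step multiplies probabilities by at most $m$, so a ceiling is expected for (3). A general tilt can multiply them by any amount, and one tilt would suffice if the true reward were known. The next theorem shows that the ceiling remains when only the class is known.

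**Theorem 4.4.** *Fix $K$, $Q$, the number of demonstrations, $\gamma\in(0,1/3)$ and $p\in[0,1]$. Let $L\ge5$ be an integer with $L/\log L\ge6Q/\gamma$. There are $\mathcal X,\mathcal Y,\rho$ and a binary reward class of size $(32KL\lceil K/\gamma\rceil)^K$ with the following property. For every $(K,Q)$-learner, there are $\pi^{\rm ref}$ and $\pi^\star$ such that:*

- *$\pi^\star\le2L^K\pi^{\rm ref}$ everywhere;*
- *$\pi^\star=\pi^{\rm ref}$ outside a set of prompts of probability $p$;*
- *$\mathrm{Err}\ge(1-3\gamma)p$.*

The two bounds meet when generated responses greatly outnumber demonstrations. Fix $K$ and let $Q\to\infty$, with
$$N\ge Q^{2K},\qquad \log N\cdot\log^2Q=o(n),\qquad n=Q^{o(1)}.\tag{5}$$
One example is $N=Q^{2K}$ and $n=\lceil\log^4Q\rceil$. The minimax errors below are over $(K,Q)$-learners with $2n$ demonstrations and over instances with at most $N$ rewards.

**Theorem 4.5.** *Assume (5).*

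1. *Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing and continuous at $K$. Over the instances with $\mathrm{Cov}(Q^a)\le\psi(a)$ for all $a\ge0$, the minimax error converges to $\psi(K)$.*
2. *Fix $D>0$. Over the instances with $\mathbb E_xD_{\rm KL}(\pi^\star\|\pi^{\rm ref})\le D$, the minimax error is*
$$(1+o(1))\,\frac{D}{K\log Q}.$$

*Algorithm 1 attains both values.*

**Remark 4.6.** Part 1 contains a zero–one law. Under the condition $\pi^\star\le Q^a\pi^{\rm ref}$, the minimax error tends to $0$ if $K>a$ and to $1$ if $K<a$. A single extra round can separate complete failure from matching the expert.

## 5 Mean Matching and General Preferences

Classical analyses of apprenticeship learning use the expert only through the means $(\mathbb E_{\pi^\star}r)_{r\in\mathcal R}$. Preference-based self-play uses a function $P(y\succ y')=1-P(y'\succ y)$. It seeks a policy that no response beats with probability above $1/2$. Neither setting admits a guarantee like Theorem 4.1.

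**Theorem 5.1.** *Fix $K,Q\ge1$ and a single prompt. Call a base model small if it is uniform on at most $1028K^2Q$ responses.*

1. *There is a class with $\log|\mathcal R|=O(K\log(2KQ))$ with the following property. Every $(K,Q)$-learner given the exact expert means, in place of demonstrations, has $\mathrm{Err}\ge1/(12K)$ for some small base model and some expert on its support.*
2. *There is a preference $P$ with the following property. For every $(K,Q)$-learner given $P$ in place of demonstrations, there is a small base model on which its output distribution $\hat\pi$ satisfies*
$$\max_{y\in\operatorname{supp}\pi^{\rm ref}}\ \mathbb E_{y'\sim\hat\pi}P(y\succ y')\ge\frac12+\frac1{40K^2}.$$

**Remark 5.2.** Every policy on the support of a small base model has density ratio at most $1028K^2Q$. This includes the Nash policy of the game on that support.

Fix any $K$ and let $Q\to\infty$. On the instances of part 1, two rounds of Algorithm 1 with the same budget and $n=\lceil\log^2Q\rceil$ have vanishing error, by (4). Mean matching still has error at least $1/(12K)$ after $K$ rounds. Individual demonstrations therefore save rounds that even exact means cannot.

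## 6 Conclusion

We identified the minimax error of $K$ rounds of self-play imitation for large generation budgets. It is the coverage profile of the base model, evaluated at the $K$-th power of the budget. A binary reward for beating the model's own samples attains this value with the optimal order of demonstrations. Mean matching and general preferences fit the same min–max formulation, but can require polynomially many rounds.

## Limitations

The upper bound assumes exact policy updates and maintains one weight per reward. Its output selects among $K$ winners, so it is not a last-iterate guarantee for existing algorithms such as SPIN or SPIF.

The lower bounds concern the sampling model of Definition 3.1 and do not cover access to model weights. Theorem 4.4 is a worst-case statement about classes with $\log N$ of order $K\log(KQ/\gamma)$, and smaller classes can be easier. The leading constants are proved under (5). For small $m$, the upper and lower bounds on the number of rounds can differ by a factor of order $\log Q/\log m$. We report no experiments.

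## A Proof of Theorem 4.1

### A.1 Key Lemmas

Say that a response $y$ *survives* a rollout if $b_k(y)=1$ for all $k\le K$.

**Lemma A.1 (Shrinkage).** *Fix any score table. Under either update, a fresh demonstration survives an independent rollout at its prompt with probability at most $H(m^K)$.*

*Proof.* Let $a(x,y)$ be the probability that $y$ survives a rollout at $x$. It suffices to show that $\mathbb E_{\pi^{\rm ref}}a\le m^{-K}$. Fix $x$ and omit it from the notation.

Under (2), put $\theta=m^{-2}$. Then
$$\pi^{k+1}=\pi^k\,\frac{\theta+(1-\theta)b_k}{Z_k},\qquad Z_k=\theta+(1-\theta)\sum_y\pi^k(y)b_k(y).$$
Condition on the earlier rounds and on $s_k$. The expectation of the last sum is the probability that one sample from $\pi^k$ strictly beats $m$ others. By symmetry this is at most $1/(m+1)$. Hence
$$\mathbb E[Z_k\mid\text{earlier rounds}]\le\frac{1+m\theta}{m+1}=\frac1m.$$
Every survivor satisfies $\pi^{\rm ref}(y)=\pi^{K+1}(y)\prod_kZ_k$. The survivors thus have base mass at most $\prod_kZ_k$, whose expectation is at most $m^{-K}$.

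Under (3), let $F_{k,s}(y)=\pi^k\{y':f_{k,s}(y')<f_{k,s}(y)\}$. The rounds are independent, so $a=\prod_ka_k$ with $a_k=\mathbb E_s[F_{k,s}^m]$. A response wins if it occurs in one of the $m$ positions and strictly beats the other $m-1$. These $m$ events are disjoint, so
$$\pi^{k+1}(y)\ge m\,\pi^k(y)\,\mathbb E_s[F_{k,s}(y)^{m-1}]\ge m\,\pi^k(y)\,a_k(y).$$
Iterating gives $\pi^{\rm ref}a\le m^{-K}\pi^{K+1}$. Sum over $y$. ∎

The next lemma controls the reuse of data. An *exploration* of points $\xi_1,\dots,\xi_n\in\Xi$ successively chooses disjoint cells $A_1,\dots,A_\ell$ that cover $\Xi$, together with functions $h_j:A_j\to[0,\infty)$. The pair $(A_j,h_j)$ may depend, measurably, only on the indices and values of the points in earlier cells. Let $h$ equal $h_j$ on $A_j$.

**Lemma A.2 (Exploration).** *For every finite measure $\mathsf P$ on $\Xi$, every $n\ge0$ and every $c\ge0$,*
$$\int\prod_{i=1}^nh(\xi_i)\;\mathbf 1\Big\{\int h\,d\mathsf P\le c\Big\}\,d\mathsf P^n(\xi_1,\dots,\xi_n)\le c^n,$$
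*with the convention $0^0=1$.*

*Proof.* We use induction on $\ell$. If $\ell=1$, then $h$ is fixed and the claim is immediate.

For $\ell>1$, the pair $(A_1,h_1)$ is fixed. Put $a=\int_{A_1}h_1\,d\mathsf P$. If $a>c$, the integrand vanishes. Otherwise, fix the set $I$ of indices whose points lie in $A_1$, and fix those points. The later steps form an exploration of the other $n-|I|$ points in $\Xi\setminus A_1$, with threshold $c-a$.

By induction, integrating over those other points contributes at most $(c-a)^{n-|I|}$. Integrating over the points in $A_1$ contributes $a^{|I|}$. The total is at most $\sum_Ia^{|I|}(c-a)^{n-|I|}=c^n$. ∎

### A.2 Detailed Proof

Write $\alpha=H(m^K)$ and $\epsilon_n=2\iota/(\eta n)$. We use the inequality
$$(1+t)^{-1}\le1-t+2t^2\qquad(t\ge-1/2).\tag{6}$$

**Step 1: Training is an exploration.** Let $\xi=(x,y,\omega)$ be a demonstration together with the randomness $\omega$ of its rollout. Here $\omega$ consists of the $K$ slots and $Km$ independent uniform variables, which generate responses by inverse transform sampling. The law $\mathsf P$ of $\xi$ does not depend on training. The first $n$ demonstrations give independent points $\xi_1,\dots,\xi_n\sim\mathsf P$.

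Let $A_{k,s}$ be the set of all $\xi$ that would retire in round $k$ and slot $s$, given the score table. On this cell define
$$v_r(\xi)=r(x,y)-r(x,z_k).$$
Order the cells lexicographically. Add the set of survivors as a last cell, with $v_r=0$ there.

The cell $A_{k,s}$ and the values of $v_r$ on it depend only on the scores up to and including $f_{k,s}$. These scores depend only on the training points in earlier cells, because a demonstration changes the weights only when it retires. Thus $h_r=1/(1+\eta v_r)$ arises from an exploration.

**Step 2: Retirement generalizes.** With probability at least $1-Kn^2/(2T)\ge1-\delta/4$, no two of the first $n$ demonstrations share a slot in any round. In that case each retirement multiplies the total weight by
$$1+\eta\big(f_{k,s}(x_i,y_i)-f_{k,s}(x_i,z_k)\big)\le1.$$
Every final weight is then at most $N$, so $\prod_ih_r(\xi_i)\ge1/N$ for all $r$.

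Lemma A.2 with $c=e^{-2\iota/n}$ gives
$$\mathbb P\Big[\exists r:\ \prod_ih_r(\xi_i)\ge\frac1N\ \text{ and }\int h_r\,d\mathsf P\le c\Big]\le N^2e^{-2\iota}\le\frac\delta4.$$
Hence, with probability at least $1-\delta/2$, every $r$ satisfies $\int h_r\,d\mathsf P\ge1-2\iota/n$. Fix a table with this property, and let $\mathbb E$ refer to a fresh $\xi$. By (6),
$$\mathbb Ev_r\le2\eta\,\mathbb Ev_r^2+\epsilon_n.$$
Since $-(1-r(x,y))\le v_r\le1$, we have $v_r^2\le|v_r|\le v_r+2(1-r(x,y))$. Therefore $(1-2\eta)\mathbb Ev_r\le4\eta\Delta_r+\epsilon_n$, and
$$\mathbb Ev_r\le8\eta\Delta_r+2\epsilon_n.$$
This inequality is preserved by convex combinations of rewards.

For $g\in\mathrm{conv}(\mathcal R)$, the quantity $g(x,y)-\max_kg(x,z_k)$ is at most $v_g$ on retired points. It is at most $1$ on survivors. Lemma A.1 now gives
$$\mathbb E\Big[g(x,y)-\max_kg(x,z_k)-8\eta(1-g(x,y))\Big]\le\alpha+2\epsilon_n.\tag{7}$$

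**Step 3: Selecting a winner.** Given the table, the last $n$ demonstrations with their rollouts are independent fresh samples. Let $\mathbb E_t$ also condition on the samples before $t$.

At step $t$, the total weight is multiplied by $1+\eta u_t(g_t)$. By (7), this factor has conditional mean at most $e^{\eta(\alpha+2\epsilon_n)}$. Markov's inequality shows that, with probability at least $1-\delta/4$,
$$\sum_t\log(1+\eta u_t(r))\le\iota+n\eta(\alpha+2\epsilon_n)\qquad\text{for all }r.\tag{8}$$

Next, put $\ell_t=1-r(x_t,y_t)$. Then $u_t(r)\in[-2\ell_t,1]$, so (6) applies to $\eta u_t(r)$. It follows that
$$\prod_t\frac{\exp\big(\eta\,\mathbb E_tu_t(r)-2\eta^2\,\mathbb E_tu_t(r)^2\big)}{1+\eta u_t(r)}$$
has expectation at most $1$. With probability at least $1-\delta/4$, this product is at most $e^\iota$ for all $r$. Combining this with (8),
$$\frac1n\sum_t\big(\mathbb E_tu_t(r)-2\eta\,\mathbb E_tu_t(r)^2\big)\le\alpha+3\epsilon_n.$$

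The range of $u_t(r)$ gives $u_t(r)^2\le u_t(r)+6\ell_t$. The definition of $\hat\pi$ gives $\frac1n\sum_t\mathbb E_tu_t(r)=J(\hat\pi,r)-8\eta\Delta_r$. Hence
$$(1-2\eta)\big(J(\hat\pi,r)-8\eta\Delta_r\big)\le\alpha+3\epsilon_n+12\eta\Delta_r.$$
For $\eta\le1/8$ we have $(1-2\eta)^{-1}\le\min\{1+3\eta,4/3\}$, which proves the first claim. The failure probabilities add up to at most $\delta$.

For (4), use $\alpha,\Delta_r\le1$ when $\sqrt{\iota/n}\le1/8$. Otherwise the right side of (4) exceeds $1$. ∎

## B Proof of Theorem 4.4

### B.1 Supporting Lemma

Let $q=1/\lceil K/\gamma\rceil$ and $B=32KL/q$. Consider the complete $B$-ary tree of depth $K$. A response *marks* exactly $qB$ children of each internal node, and $\mathcal Y$ is the set of all such markings.

Each leaf defines a reward, which equals $1$ if no node on the path to that leaf is marked and $0$ otherwise. This gives $B^K$ rewards.

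Let $\mu$ be uniform on $\mathcal Y$, and let $\mu_\nu$ be $\mu$ conditioned on marking the node $\nu$. Its density with respect to $\mu$ is $\mathbf 1\{\nu\text{ is marked}\}/q$. So the average of $\mu_\nu$ over the children of any internal node is exactly $\mu$.

**Lemma B.1.** *Let $h:\mathcal Y\to[0,1]$ have $\mathbb E_\mu h=s>0$. Any internal node has at most $(32/q)\log(3/s)$ children $\nu$ with $\mathbb E_{\mu_\nu}h<s/2$.*

*Proof.* Suppose there are $j\ge1$ such children, and let $X(y)$ count how many of them $y$ marks. Under $\mu$, the variable $X$ is hypergeometric with mean $qj$. The Chernoff bound $\mathbb P[X\le(1-t)\mathbb EX]\le e^{-t^2\mathbb EX/2}$ holds for such variables (Hoeffding, 1963). Taking $t=1/4$,
$$\frac{qjs}2>\mathbb E_\mu[hX]\ge\frac{3qj}4\big(s-e^{-qj/32}\big).$$
Hence $e^{-qj/32}>s/3$. ∎

### B.2 Detailed Proof

**The instance.** Let $n_0\ge1$ bound the number of demonstrations. There are $\lceil n_0/\gamma\rceil$ equally likely *hard* prompts, of total probability $p$. On one further prompt, both policies return the same fixed response.

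Draw a uniform leaf, with path $\nu_1,\dots,\nu_K$ and reward $r^\circ$. For each hard prompt $x$, independently given the path, draw a list with the following independent entries:

- for each $j\in[K]$, a number $L^{K+1-j}$ of *decoys of level $j$*, with law $\mu_{\nu_j}$;
- one expert response $y^\star(x)\sim\mu$.

Let $\pi^{\rm ref}(\cdot|x)$ return a uniform entry of the list, and let $\pi^\star(\cdot|x)$ return $y^\star(x)$. The list has at most $2L^K$ entries, so the first two claims hold.

Every decoy has $r^\circ=0$. The expert response has expected reward $(1-q)^K\ge1-\gamma$.

**An ideal run.** We realize a query $(x',g)$ by giving each entry $y$ of the list the value $g(y)+G$, with independent standard Gumbel variables $G$. The entry with the largest value has the required law.

In the *ideal run*, a query in round $k$ ignores the *hidden* entries. These are the decoys of levels above $k$, together with $y^\star(x')$ if $x'$ is not a demonstration prompt. We couple the real and ideal runs using the same coins and Gumbel variables.

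Let $\mathcal F_k$ be generated by:

- the learner's inputs and coins;
- the nodes $\nu_1,\dots,\nu_{k-1}$ and all decoys of levels below $k$;
- the Gumbel variables of earlier rounds.

The ideal queries of round $k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the node $\nu_k$ is a uniform child of its parent. By the averaging identity, each hidden entry has conditional law $\mu$.

**One query.** Condition on $\mathcal F_k$ and fix an ideal query of round $k$ at a hard prompt. Put $s=2\log L/L^{K+1-k}<1$. Choose $t$ so that $h(y)=\mathbb P[g(y)+G>t]$ has $\mu$-mean $s$.

There are at most $2L^{K-k}$ hidden entries. The probability that one of them has value above $t$ is therefore at most $4\log L/L$.

Since $3/s\le L^K$, Lemma B.1 shows that $\mathbb E_{\mu_{\nu_k}}h<s/2$ with probability at most
$$\frac{32K\log L}{qB}=\frac{\log L}L.$$
For any other $\nu_k$, the probability that no decoy of level $k$ has value above $t$ is at most $\exp(-L^{K+1-k}s/2)=1/L$.

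Outside these three events, the entry with the largest value is not hidden. Thus ignoring the hidden entries changes the answer with probability at most $6\log L/L$.

**Conclusion.** Summing over at most $Q$ queries, the two runs agree with probability at least $1-\gamma$, conditionally on the test prompt. A hard test prompt occurs among the demonstrations with probability at most $\gamma$.

If the runs agree and the test prompt is hard and new, every response generated for it is a decoy. The output then has $r^\circ=0$. Averaged over the instance, the gap under $r^\circ$ is therefore at least $p(1-\gamma-2\gamma)$. Some instance attains this bound. ∎

## C Proof of Theorem 4.5

**Upper bounds.** Run Algorithm 1 with update (2), $\delta=1/Q$ and $m=\lfloor Q/((2n+1)K)\rfloor=Q^{1-o(1)}$. By (4) and (5),
$$\mathrm{Err}\le H(m^K)+o(1/\log Q).$$

For part 1, fix $0\le a<K$. By (1), $H(m^K)\le\psi(a)+Q^a/m^K=\psi(a)+o(1)$. Let $a\uparrow K$.

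For part 2, apply the last bound in (1) with $M=m^K$ and $\lambda=\log M-\log\log M$.

**Lower bounds.** Apply Theorem 4.4 with $\gamma=1/\log Q$ and the smallest admissible $L$. Then $L=Q^{1+o(1)}$, and the class has at most $Q^{2K}$ rewards for large $Q$.

For part 1, fix $a>K$ and take $p=\psi(a)$. For large $Q$ we have $2L^K\le Q^a$. Thus $\mathrm{Cov}(Q^{a'})\le p\le\psi(a')$ for $0\le a'\le a$, and $\mathrm{Cov}(Q^{a'})=0$ for $a'>a$. The instance is admissible and has error at least $(1-o(1))\psi(a)$. Let $a\downarrow K$.

For part 2, take $p=D/\log(2L^K)$, which is at most $1$ for large $Q$. The KL divergence is at most $p\log(2L^K)=D$. The error is at least $(1-o(1))D/(K\log Q)$. ∎

## D Proof of Theorem 5.1

### D.1 Key Lemma

Put $d=2K+2$, $b=64KQ$ and $W=8db$. Consider the nodes $(j,a)$ with $0\le j\le d$ and $a\in[W]$. Responses are the directed edges from a node $(j-1,a)$, the tail, to a node $(j,a')$, the head. We call $j$ the layer of the edge.

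Set $a_0=a_d=1$, and draw $a_1,\dots,a_{d-1}$ independently and uniformly from $[W]$. The *path* consists of the edges $e_j$ from $(j-1,a_{j-1})$ to $(j,a_j)$. Independently, put each edge in the *background* with probability $b/W^2$. Let $\pi^{\rm ref}$ be uniform on the union of the path and the background.

**Lemma D.1.** *Consider a $(K,Q)$-learner whose input does not depend on this random instance. There is an instance on which the base model is small, no background edge touches a path node, and*
$$\zeta:=\hat\pi(e_{K+1})+\hat\pi(e_{K+2})\le\frac1{16K}.$$

*Proof.* Realize a query by sorting all edges in decreasing order of $g(y)+G_y$, with independent Gumbel variables $G_y$. The answer is the first edge in the support.

Call $e_j$ *hidden* in round $k$ if $k<j\le d-k$. In the ideal run, the answer is the first edge that belongs to the background or is a path edge that is not hidden.

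For each ideal query, *scan* the sorted edges up to and including the first background edge, or to the end if there is none. Let $U_k$ be the set of edges scanned through round $k$. Given the past, each newly scanned edge is in the background with probability $b/W^2$. At most $Q$ background edges are found. Hence $\mathbb E|U_K|\le QW^2/b$.

The set $U_k$ depends on the path only through the answers in rounds before $k$. These involve only the nodes $a_i$ with $i\le k-1$ or $i\ge d-k+1$. So an edge hidden in round $k$ is uniform on its layer and independent of $U_k$.

Apply this to each path edge in the last round in which it is hidden, and sum over the layers. The probability that some edge is scanned while hidden is at most $\mathbb E|U_K|/W^2\le Q/b$. If this does not happen, the real and ideal runs agree, and neither $e_{K+1}$ nor $e_{K+2}$ is generated. Thus $\mathbb E\zeta\le1/(64K)$.

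Each of the following events has probability at most $1/4$:

- $\zeta>1/(16K)$, by Markov's inequality;
- the background has more than $4db$ edges, by Markov's inequality;
- the background touches the path, since at most $2dW$ edges do so and $2dW\cdot b/W^2=1/4$.

Choose an instance outside all three events. Its support has at most $d+4db\le1028K^2Q$ edges. ∎

### D.2 Detailed Proof

**Part 1.** For $c\in[W]^K$, let $S_c=\{(0,1),(1,c_1),\dots,(K,c_K)\}$ and
$$r_c(y)=\tfrac12\big(1+\mathbf 1\{\mathrm{tail}(y)\in S_c\}-\mathbf 1\{\mathrm{head}(y)\in S_c\}\big).$$
This class has $W^K$ members. Let $\pi^\star$ be uniform on the path. The sum along the path telescopes, so $\mathbb E_{\pi^\star}r_c=\frac12+\frac1{2d}$ for every $c$ and every instance. The means reveal nothing, and Lemma D.1 applies.

On the resulting instance, take $c=(a_1,\dots,a_K)$. Then $r_c$ equals $1$ on $e_{K+1}$ and $1/2$ on the rest of the support. Since $d\le4K$,
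$$J(\hat\pi,r_c)\ge\frac1{2d}-\frac\zeta2\ge\frac1{8K}-\frac1{32K}\ge\frac1{12K}.$$

**Part 2.** Say that $y$ *follows* $y'$ if $\mathrm{tail}(y)=\mathrm{head}(y')$. A *start edge* is an edge with tail $(0,1)$. Put $\tau=1/(2K)$ and define a skew-symmetric function $A$ as follows:

- $A(y,y')=1$ if $y$ follows $y'$;
- $A(y,y')=\tau$ if $y$ is a start edge, $y'$ is not, and $y'$ does not follow $y$;
- $A=0$ on all pairs not determined by these rules and skew-symmetry.

Let $P(y\succ y')=(1+A(y,y'))/2$. This preference does not depend on the instance, so Lemma D.1 applies.

On the resulting instance, write $p_j=\hat\pi(e_j)$ and $\sigma=p_1+p_2$. Let $\epsilon$ be the maximum of $\mathbb E_{y'\sim\hat\pi}A(y,y')$ over $y$ in the support. The only start edge in the support is $e_1$. Taking $y=e_1,\dots,e_{K+1}$ gives
$$\tau(1-\sigma)-p_2\le\epsilon,\qquad p_1-p_3\le\epsilon,\qquad p_{j-1}-p_{j+1}-\tau p_1\le\epsilon\quad(3\le j\le K+1).$$

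Summing all but the first inequality gives $\sigma-\zeta-(K-1)\tau p_1\le K\epsilon$. Hence $\sigma\le2(K\epsilon+\zeta)$. The first inequality then gives
$$\tau\le\epsilon+2\sigma\le(4K+1)\epsilon+4\zeta.$$
Since $4\zeta\le\tau/2$, we obtain $\epsilon\ge1/(4K(4K+1))\ge1/(20K^2)$. The best response in the support therefore wins with probability $(1+\epsilon)/2\ge\frac12+\frac1{40K^2}$. ∎
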